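# Exact Error Amplification and a Sharp Node Condition for Uniform Inference on Sparse Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence band for a smooth function on $[0,1]^d$, estimated at rate $r_n^{1/2}$, is usually interpolated from more than $r_n^{d/4}$ nodes. If mixed second derivatives are bounded, about $r_n^{1/4}$ nodes control the bias, but the saving amplifies estimation error between nodes. This paper determines the least possible amplification over all node sets and reconstructions. With $d=2$ and $r_n^{\beta/4}$ nodes, its limit is the odd integer $2\lceil 1/(\beta-1)\rceil-1$, away from the jumps. For inference with $d\ge2$, a budget of $r_n^{1/4+\eta_n}$ nodes reproduces the continuous-index band in every Donsker model if and only if $\liminf\eta_n>0$. A sharp condition is also given in terms of the local oscillation of the error process.

## 1 Introduction

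Uniform bands for distributional objects, such as those of Chernozhukov, Fernández-Val and Melly (2013), are computed at finitely many nodes and interpolated. Each node may require its own regression. Tsyawo (2026) proves that multilinear interpolation on a tensor grid with $\omega(r_n^{1/4})$ nodes per axis preserves the weak limit of a Donsker process and the coverage of its sup-$t$ band. The total cost is $\omega(r_n^{d/4})$ nodes. His argument relies on the interpolation weights being non-negative and summing to one, so that errors at the nodes cannot grow between them.

This paper asks how much of that stability survives when the grid is thinned. Under twice differentiability alone the exponent $d/4$ cannot be lowered, since $N$ nodes leave room for a hidden bump of height of order $N^{-2/d}$. Under bounded mixed derivatives, sparse grids make the bias negligible with $r_n^{1/4}$ nodes up to logarithms. Their weights, however, are signed. The question is whether some better design avoids the resulting amplification, and when amplification matters for inference.

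There are three main results.

1. The least amplification attainable with $r_n^{\beta/4}$ nodes is the value $\Lambda_d(\beta)$ of an explicit covering problem. In the plane it takes only the values $1,3,5,\dots$. In any dimension, every polynomial saving over the tensor grid costs a factor of at least $(d+1)/(d-1)$, and this is sharp.
2. If the error process has local oscillation $\delta_n$, then $r_n^{1/4+\eta_n}$ nodes reproduce the continuous-index band exactly when $\eta_n=\omega(\delta_n^{1/(d-1)})$, for budgets above a polylogarithmic multiple of $r_n^{1/4}$. Under the Donsker condition alone, the criterion is $\liminf\eta_n>0$. Necessity covers nonlinear, randomised and sequential procedures.
3. For influence functions with sub-Gaussian modulus $\log^{-\gamma}(1/\varepsilon)$, fixed designs of sparse-grid size suffice if and only if $\gamma\ge d-1/2$. Below that exponent they fail even for the sample mean of Gaussian curves.

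Earlier statistical work on grid size mostly treats intervals or tensor grids. Hall and Titterington (1988) extend simultaneous intervals to a band through derivative bounds. Neocleous and Portnoy (2008) study interpolated regression quantiles, where the mesh $n^{-1/4}$ already appears. Imai (2025) gives sharp grid conditions for univariate kernel bands.

The closest mathematical work concerns trigonometric polynomials with frequencies in a hyperbolic cross of size $H$. To control their supremum within a constant factor, $H^{1+c}$ nodes are necessary in the plane, for some $c>0$ (Kashin and Temlyakov, 1998), and $H^{1+1/2+\dots+1/d}$ suffice up to logarithms (Dai et al., 2019). Those bounds do not match or identify the factor. Theorem 2.1 gives both the exponent and the factor for the smoothness class studied here. Recent optimal recovery results for mixed smoothness (Käßemodel, Neumayer and Ullrich, 2026) concern $L_p$ error from exact function values.

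Several tools are borrowed. Signed sums of tensor rules are due to Smolyak (1963); see also Delvos (1982), Griebel, Schneider and Zenger (1992), and Bungartz and Griebel (2004). Translating a peaked function until its peak misses all nodes is the device behind the link between discretisation and Remez inequalities in Temlyakov and Tikhonov (2017). The Gaussian mixture argument is standard (Ingster and Suslina, 2003).

Section 2 derives the amplification law, Section 3 treats inference, and Section 4 tabulates node counts. Section 5 concludes. Proofs are in the Appendix.

**Notation:** $a_n=\omega(b_n)$ stands for $b_n/a_n\to0$, and $r_n\to\infty$ throughout. For $a\in[0,\infty)^d$, $|a|:=\sum_i a_i$. Inequalities, floors and ceilings of vectors are coordinate-wise, and $\mathbf 1:=(1,\dots,1)$. The oscillation of $f$ is $\operatorname{osc}(f,\varepsilon):=\sup\{|f(x)-f(y)|:\|x-y\|_\infty\le\varepsilon\}$. The constants $c,C>0$ may change between lines and depend only on $d$ and on the parameters $\alpha,\gamma$ of Section 3.

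## 2 Interpolation Framework

**Condition 2.1.** $\mathcal X=[0,1]^d$ with $d\ge2$, and $F$ has continuous derivatives $\partial^\nu F$ for all $\nu\in\{0,1,2\}^d$. Write $\|F\|_{\rm mix}:=\max_\nu\|\partial^\nu F\|_\infty$.

For $\ell\in\mathbb N_0^d$, let $I_\ell$ denote multilinear interpolation on the tensor grid with mesh $2^{-\ell_i}$ along axis $i$.

### 2.1 Bivariate interpolation

The trade-off is already visible for $d=2$. For even $M$, the rule $I_{(M,M)}$ uses about $2^{2M}$ nodes and has bias of order $4^{-M}$. The rule
$$I_{(M,M/2)}+I_{(M/2,M)}-I_{(M/2,M/2)}$$
has essentially the same bias and uses of order $2^{3M/2}$ nodes, but it can triple an error in the node values. One might expect intermediate budgets to yield factors between one and three. Theorem 2.1 shows that no intermediate exponent does so.

### 2.2 Signed combinations of tensor grids

A *signed cover* is a finite family of coefficients $c_j\in\mathbb R$ and corners $b_j\in[0,\infty)^d$, $j=1,\dots,J$, such that
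$$\sum_j c_j\,\mathbb 1\{a\le b_j\}=1\qquad\text{for all }a\in[0,\infty)^d\text{ with }|a|\le1 .\tag{2.1}$$
Its *mass* is $\sum_j|c_j|$ and its *height* is $\max_j|b_j|$. Taking $a=0$ shows that the mass is at least one. For real $M\ge1$, the associated rule is
$$T:=\sum_j c_j\,I_{\lfloor Mb_j\rfloor}.\tag{2.2}$$

**Lemma 2.1.** *Let the cover have mass $\lambda$ and height at most $\beta$.*

*(a) $T$ uses at most $J2^{d+\beta M}$ nodes, which include the grid of $I_{\lfloor M/d\rfloor\mathbf 1}$. Moreover, $\|Tf\|_\infty$ is at most $\lambda$ times the maximum of $|f|$ over the nodes.*

*(b) If $f$ satisfies Condition 2.1, then $\|Tf-f\|_\infty\le C\lambda M^{d-1}4^{-M}\|f\|_{\rm mix}$.*

*(c) If $f$ is bounded, then $\|Tf-f\|_\infty\le2\lambda\operatorname{osc}(f,2^{1-M/d})$.*

For $\beta>1$, let $\Lambda_d(\beta)$ be the infimum of the masses of signed covers of height at most $\beta$. This function is non-increasing. A useful family of covers, indexed by integers $q\ge1$, is
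$$\text{corner } k/q\ \text{ with coefficient }(-1)^i\binom{d-1}{i},\qquad k\in\{1,2,\dots\}^d,\quad |k|=q+d-1-i,\quad 0\le i\le d-1.\tag{2.3}$$
For $q=M$, this gives the classical sparse grid. For $q=1$, it gives the tensor grid.

**Lemma 2.2.** *The family (2.3) is a signed cover of height $1+(d-1)/q$ and mass at most $(2q)^{d-1}$. Furthermore:*

*(a) $\Lambda_2(\beta)=2\lceil1/(\beta-1)\rceil-1$ for all $\beta>1$;*

*(b) $\Lambda_d(\beta)=1$ for $\beta\ge d$, and $\Lambda_d(\beta)=(d+1)/(d-1)$ for $d-\tfrac12\le\beta<d$;*

*(c) $c(\beta-1)^{-(d-1)}\le\Lambda_d(\beta)\le C(\beta-1)^{-(d-1)}$ for $1<\beta<2$.*

### 2.3 Error amplification

For an arbitrary finite node set $P\subset\mathcal X$, define
$$A(P,R):=\sup\Big\{\|g\|_\infty:\ \max_{y\in P}|g(y)|\le1,\ \|g\|_{\rm mix}\le R\Big\},\qquad A_N(R):=\inf_{\#P\le N}A(P,R).$$

This is a radius of information in the sense of Micchelli and Rivlin (1977), and it has a direct statistical meaning. Suppose one has simultaneous intervals $\widehat F(y)\pm w$ for $y\in P$ and knows that $\|F\|_{\rm mix}\le\bar M$. If $F_1$ and $F_2$ are both compatible with this information, then $(F_1-F_2)/(2w)$ is admissible for $A(P,\bar M/w)$. Conversely, if $g$ is admissible, then $\pm wg$ are both compatible with intervals centred at zero.

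The worst-case half-width of the narrowest band containing all compatible functions is therefore exactly $w\,A(P,\bar M/w)$. In applications $w$ is of order $r_n^{-1/2}$.

**Theorem 2.1.** *Let $R_n=r_n^{1/2+o(1)}$ and $N_n=r_n^{\beta/4+o(1)}$ with $\beta>1$. Then*
$$\Lambda_d(\beta+)\le\liminf_{n\to\infty}A_{N_n}(R_n)\le\limsup_{n\to\infty}A_{N_n}(R_n)\le\Lambda_d(\beta-).$$
*In particular, $A_{N_n}(R_n)\to\Lambda_d(\beta)$ at every continuity point of $\Lambda_d$.*

The upper bound is obtained from the rules (2.2). Hence no lattice, digital net or scattered design improves on them, whatever the reconstruction. For $d=2$, the limit is:

| Exponent of $r_n$ in the node budget | above $1/2$ | $(3/8,\,1/2)$ | $(1/3,\,3/8)$ | $(5/16,\,1/3)$ |
|---|---|---|---|---|
| Least amplification | 1 | 3 | 5 | 7 |

**Remark 2.1.** A linear rule on $P$ with Lebesgue constant $\lambda$ and error at most $e\|g\|_{\rm mix}$ satisfies $A(P,R)\le\lambda+eR$. Taking $R_n=r_n^{1/2}/\log r_n$ shows that, at continuity points, $\Lambda_d(\beta)$ is also the least limiting Lebesgue constant of rules with $e=O(r_n^{-1/2})$. By Lemma 2.2(b), such rules need $r_n^{d/4-o(1)}$ nodes if their weights form convex combinations.

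## 3 Inference

Theorem 2.1 uses only the size of the errors at the nodes. A Donsker process is also asymptotically equicontinuous, and by Lemma 2.1(c) only its local oscillation is amplified. This section determines when that suffices to avoid widening the band.

### 3.1 Weak convergence and local oscillation

Let $Z_n:=r_n^{1/2}(\widehat F-F)$, let $Z_n^*$ be its bootstrap counterpart, and let $\widehat\sigma$ be a scale estimator. A *model* consists of one fixed target $F$ together with these sequences. The next condition collects the consequences of Conditions 3.1 and 3.2 in Tsyawo (2026).

**Condition 3.1 (Donsker model).** $Z_n\rightsquigarrow Z$ in $\ell^\infty(\mathcal X)$, where $Z$ is centred Gaussian with continuous paths and a continuous, positive standard deviation $\sigma$. Conditionally on the data, $Z_n^*\rightsquigarrow Z$ in probability. Also, $\|\widehat\sigma-\sigma\|_\infty=o_p(1)$.

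**Condition 3.2 (Oscillation rate).** For a given positive sequence $\delta_n\to0$, $\operatorname{osc}(Z_n,r_n^{-\kappa})=O_p(\delta_n)$ for every $\kappa>0$.

Fix $\alpha\in(0,1)$. The *benchmark* is the band $\widehat F\pm r_n^{-1/2}t_n\widehat\sigma$, where $t_n$ is the conditional $(1-\alpha)$-quantile of $\|Z_n^*/\widehat\sigma\|_\infty$.

A *node procedure* with budget $N_n$ selects at most $N_n$ points, possibly at random and in the light of earlier answers. At each point it observes $\widehat F$, $\widehat\sigma$ and the bootstrap draws, and it has no other access to the data. It then returns a measurable band $\mathcal C_n$.

The procedure *matches the benchmark* in a model if its uniform coverage tends to $1-\alpha$ and its endpoints are uniformly within $o_p(r_n^{-1/2})$ of the benchmark's. It *breaks down* on a class of models if, for all $K,\epsilon>0$, the class contains a model with $\|F\|_{\rm mix}\le1$ in which
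$$\liminf_{n\to\infty}\ \mathbb P\big[\mathcal C_n\text{ covers }F\text{ on }\mathcal X\text{ and its maximal width is at most }K\text{ times the benchmark's}\big]\le\epsilon .$$

### 3.2 Computation algorithm

Write the budget as $N_n=r_n^{1/4+\eta_n}$. The construction requires, for large $n$,
$$N_n\ge r_n^{1/4}(\log r_n)^{4d}.\tag{3.1}$$

**Algorithm 1.**

1. Set $m=\log_2r_n^{1/4}$, $M=m+d\log_2m$ and $q=\lceil(d-1)/\eta_n\rceil$. Let $T_n$ be the rule (2.2) for the cover (2.3), and compute $\widehat F$ at its nodes.
2. Set $\ell=\lfloor M/d\rfloor\mathbf 1$. Let $\widehat t_n$ be the conditional $(1-\alpha)$-quantile of the maximum of $|Z_n^*|/\widehat\sigma$ over the grid of $I_\ell$.
3. Return the band $T_n\widehat F\pm r_n^{-1/2}\,\widehat t_n\,I_\ell\widehat\sigma$.

Signed weights enter only through the centre of the band. The scale is interpolated with non-negative weights and so remains positive.

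### 3.3 Validity of confidence bands

**Theorem 3.1.** *Assume (3.1), and consider the models satisfying Conditions 2.1, 3.1 and 3.2.*

*(a) If $\eta_n=\omega\big(\delta_n^{1/(d-1)}\big)$, then Algorithm 1 respects the budget for large $n$. In every such model it matches the benchmark, and $r_n^{1/2}(T_n\widehat F-F)\rightsquigarrow Z$.*

*(b) Otherwise, every node procedure with budget $N_n$ breaks down on this class.*

When no oscillation rate is assumed, the criterion involves the exponent alone.

**Theorem 3.2.** *Consider the models satisfying Conditions 2.1 and 3.1. If*
$$\liminf_{n\to\infty}\frac{\log N_n}{\log r_n}>\frac14,$$
*then Algorithm 1 matches the benchmark in all of them. Otherwise, every node procedure with budget $N_n$ breaks down on this class.*

For $d=1$, any diverging multiple of $r_n^{1/4}$ is enough, by Tsyawo's theorem. For $d\ge2$, the critical exponent remains $1/4$, but a subpolynomial multiple is never enough.

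### 3.4 Influence functions with a logarithmic modulus

The counterexample for Theorem 3.1(b) uses the $o_p(1)$ remainder allowed in an asymptotically linear representation. For fixed designs, the same obstruction arises without any remainder.

Let $r_n=n$ and $\gamma>1/2$. Let $\mathcal M_\gamma$ consist of the models satisfying Conditions 2.1 and 3.1 for which, uniformly in $x$,
$$Z_n(x)=n^{-1/2}\sum_{i=1}^n\psi_x(\mathcal W_i)+O_p\big((\log n)^{1/2-\gamma}\big).$$
Here the $\mathcal W_i$ are i.i.d. and the sum is a centred separable process. The sub-Gaussian norm of $\psi_x-\psi_y$ is required to be at most a model-dependent constant times $\log^{-\gamma}(e/\|x-y\|_\infty)$.

**Theorem 3.3.** *Assume (3.1). If*
$$\eta_n=\omega\big((\log n)^{-(\gamma-1/2)/(d-1)}\big),$$
*then Algorithm 1 matches the benchmark throughout $\mathcal M_\gamma$. Otherwise, every procedure with at most $N_n$ deterministic nodes breaks down on $\mathcal M_\gamma$, even if $\widehat F$ is restricted to be the mean of $n$ i.i.d. continuous Gaussian curves with expectation $F$.*

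For $N_n=n^{1/4}(\log n)^\kappa$ with $\kappa\ge4d$, the condition holds exactly when $\gamma\ge d-1/2$. Smaller $\gamma$ requires budgets between the polylogarithmic and polynomial scales. For example, $d=2$ and $\gamma=1$ give the criterion $N_n=n^{1/4}\exp\{\omega(\sqrt{\log n})\}$.

## 4 Numerical illustration

The table gives exact node counts and masses for the covers (2.3) at $M=6$, so that the finest mesh is $1/64$. No simulation is involved.

| $q$ | Nodes, $d=2$ | Mass, $d=2$ | Nodes, $d=3$ | Mass, $d=3$ |
|---|---|---|---|---|
| 1 (tensor grid) | 4,225 | 1 | 274,625 | 1 |
| 2 | 1,089 | 3 | 14,337 | 5 |
| 3 | 769 | 5 | 6,785 | 13 |
| 6 (sparse grid) | 577 | 11 | 3,713 | 61 |

Most of the saving is obtained at $q=2$ or $q=3$. Moving on to the classical sparse grid removes comparatively few nodes and raises the mass considerably. The bias constants also vary with $q$, so the table is not a comparison of finite-sample coverage.

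## 5 Conclusion

Thinning a tensor grid amplifies estimation error by a factor that no design can reduce below $\Lambda_d$. Equicontinuity absorbs this factor precisely when its product with the local oscillation vanishes. Under the Donsker condition alone the factor must stay bounded, which requires a fixed power of $r_n$ beyond $r_n^{1/4}$.

Two matters remain open. A closed form for $\Lambda_d$ is obtained only for $d=2$ and for $\beta\ge d-1/2$. When $\delta_n$ decays quickly, the best logarithmic power in (3.1) is not identified.

## References

Bungartz, H.-J. and Griebel, M. (2004). Sparse grids. *Acta Numerica* 13, 147–269.

Chernozhukov, V., Fernández-Val, I. and Melly, B. (2013). Inference on counterfactual distributions. *Econometrica* 81, 2205–2268.

Dai, F., Prymak, A., Temlyakov, V. and Tikhonov, S. (2019). Integral norm discretization and related problems. *Russian Mathematical Surveys* 74, 579–630.

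Davydov, Yu., Lifshits, M. and Smorodina, N. (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

Delvos, F.-J. (1982). $d$-variate Boolean interpolation. *Journal of Approximation Theory* 34, 99–114.

Griebel, M., Schneider, M. and Zenger, C. (1992). A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*, 263–281. North-Holland.

Hall, P. and Titterington, D. M. (1988). On confidence bands in nonparametric density estimation and regression. *Journal of Multivariate Analysis* 27, 228–254.

Imai, S. (2025). Accuracy of uniform inference on fine grid points. arXiv:2512.18627, revised 2026.

Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kashin, B. and Temlyakov, V. (1998). On a certain norm and related applications. *Mathematical Notes* 64, 551–554.

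Käßemodel, B., Neumayer, S. and Ullrich, T. (2026). Sparse grids corrected by digital nets: optimal explicit sampling recovery of functions with bounded mixed derivative in $L_p$. arXiv:2612.04302.

Micchelli, C. and Rivlin, T. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1–54. Plenum.

Neocleous, T. and Portnoy, S. (2008). On monotonicity of regression quantile functions. *Statistics & Probability Letters* 78, 1226–1229.

Smolyak, S. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* 4, 240–243.

Temlyakov, V. and Tikhonov, S. (2017). Remez-type and Nikol'skii-type inequalities: general relations and the hyperbolic cross polynomials. *Constructive Approximation* 46, 593–615.

Tsyawo, E. S. (2026). A grid-rate condition for valid uniform inference. arXiv:2605.12284.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

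# Appendix

## S.1 Proofs of Results

Fix a smooth even function $\phi:\mathbb R\to[0,1]$ that is non-increasing on $[0,\infty)$, with $\phi(0)=1$ and $\phi(u)=0$ for $|u|\ge1$. For $u\in\mathbb R^d$, put $\pi(u):=\prod_i|u_i|$.

A product of $d$ independent uniforms on $[0,1]$ is below $v$ with probability $v\sum_{i<d}\log^i(1/v)/i!$. Hence, for $y\in\mathcal X$ and $0<v\le1/2$,
$$\operatorname{vol}\{x\in\mathcal X:\pi(y-x)<v\}\le Cv\log^{d-1}(1/v).\tag{S.1}$$

### S.1.1 Proof of Lemma 2.1

**Part (a):** Grid $j$ has $\prod_i(2^{\lfloor Mb_{ji}\rfloor}+1)\le2^{d+\beta M}$ nodes. By (2.1) at $a=\mathbf 1/d$, some $b_j\ge\mathbf 1/d$. Dyadic grids are nested, so that grid contains the grid of $I_{\lfloor M/d\rfloor\mathbf 1}$. The norm bound holds because each $I_\ell$ takes convex combinations.

**Part (b):** In one variable, put $\Delta_0=I_0$ and $\Delta_k=I_k-I_{k-1}=I_k(\mathrm{Id}-I_{k-1})$ for $k\ge1$. Then $\|\Delta_0f\|_\infty\le\|f\|_\infty$, and the remainder formula for linear interpolation gives $\|\Delta_kf\|_\infty\le4^{-k}\|f''\|_\infty$ for $k\ge1$.

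For $k\in\mathbb N_0^d$, let $\Delta_k$ be the tensor product. Applying the univariate bounds one coordinate at a time gives $\|\Delta_kf\|_\infty\le4^{-|k|}\|f\|_{\rm mix}$. Since $I_\ell=\sum_{k\le\ell}\Delta_k$,
$$f=\sum_k\Delta_kf,\qquad T=\sum_k\chi_k\Delta_k,\qquad\chi_k:=\sum_jc_j\mathbb 1\{k/M\le b_j\}.$$
Here $|\chi_k|\le\lambda$, and $\chi_k=1$ for $|k|\le M$. Therefore
$$\|Tf-f\|_\infty\le2\lambda\sum_{|k|>M}4^{-|k|}\|f\|_{\rm mix}\le C\lambda M^{d-1}4^{-M}\|f\|_{\rm mix}.$$

**Part (c):** Let $f_0=I_{\lfloor M/d\rfloor\mathbf 1}f$. Then $\Delta_kf_0=0$ unless $k\le\lfloor M/d\rfloor\mathbf 1$, in which case $\chi_k=1$. Thus $Tf_0=f_0$, and
$$\|Tf-f\|_\infty\le(1+\lambda)\|f-f_0\|_\infty\le2\lambda\operatorname{osc}(f,2^{1-M/d}).\qquad\square$$

### S.1.2 Proof of Lemma 2.2

Let $|a|\le1$, $k_i^0=\max\{1,\lceil qa_i\rceil\}$ and $Q=q+d-1$. One has $k_i^0\le qa_i+1$, strictly if $a_i>0$. Thus $|k^0|\le Q$ for $a\ne0$, and this is also true for $a=0$.

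For a vector $k$ of positive integers, $a\le k/q$ is equivalent to $k^0\le k$. The number of $k\ge k^0$ with $|k|=Q-i$ is the coefficient of $z^{Q-i-|k^0|}$ in $(1-z)^{-d}$. The left side of (2.1) is therefore the coefficient of $z^{Q-|k^0|}$ in $(1-z)^{d-1}(1-z)^{-d}$, which equals one.

The height is $Q/q$. Each layer has at most $q^{d-1}$ corners, so the mass is at most $(2q)^{d-1}$. For $d=2$ it is exactly $2q-1$.

For lower bounds, let $w$ be a finitely supported signed measure on $\{a\ge0:|a|\le1\}$ such that $|w(\{a\le b\})|\le1$ for all $b\ge0$ with $|b|\le\beta$. Integrating (2.1) against $w$ shows that $\Lambda_d(\beta)$ is at least the total signed mass of $w$.

**Parts (a) and (c):** The upper bounds follow from (2.3) with $q=\lceil(d-1)/(\beta-1)\rceil$. This settles (a) for $\beta\ge2$.

For $1<\beta<2$, put $p=\lceil1/(\beta-1)\rceil-1\ge1$, so that $\beta<1+1/p$. Give weight $2$ to each point $k/p$ with $k\in\mathbb N_0^d$ and $|k|=p$, and weight $-1$ to the origin. A corner dominating two of the points $k/p$ has $|b|\ge1+1/p$. Hence $w(\{a\le b\})=\pm1$ for $|b|\le\beta$, and
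$$\Lambda_d(\beta)\ge2\binom{p+d-1}{d-1}-1 .$$
This gives both lower bounds.

**Part (b):** For $\beta\ge d$, use the single corner $\mathbf 1$.

For $\beta<d$, a corner dominates at most $d-1$ of the unit vectors $e_i$. Weights $2/(d-1)$ at each $e_i$ and $-1$ at the origin give $\Lambda_d(\beta)\ge(d+1)/(d-1)$.

Conversely, give coefficient $1/(d-1)$ to each corner $\mathbf 1-e_i/2$ and coefficient $-1/(d-1)$ to $\mathbf 1/2$. If $|a|\le1$, then either no coordinate or exactly one coordinate of $a$ exceeds $1/2$, and (2.1) holds in both cases. This cover has height $d-1/2$ and mass $(d+1)/(d-1)$. $\square$

### S.1.3 Proof of Theorem 2.1

Drop the index $n$, so that $N=R^{\beta/2+o(1)}$.

**Part (a): upper bound.** Fix $\beta'\in(1,\beta)$ and a cover of height at most $\beta'$ and mass $\lambda$. Choose $\zeta>0$ with $(1+\zeta)\beta'<\beta$, and set $M=\frac{1+\zeta}{2}\log_2R$. By Lemma 2.1(a), $T$ eventually uses at most $N$ nodes. Every $g$ admissible for these nodes satisfies
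$$\|g\|_\infty\le\|Tg\|_\infty+\|g-Tg\|_\infty\le\lambda+C\lambda M^{d-1}R^{-\zeta}=\lambda+o(1).$$
Take the infimum over covers and let $\beta'\uparrow\beta$.

**Part (b): lower bound.** The proof turns a dual solution of a discretised covering problem into a smooth function that is small at all the nodes.

Fix $\beta<\beta'<\beta''$ and an integer $q>d$ with $\beta'q/(q-d)\le\beta''$. Put
$$\mathcal A=\{a\in\mathbb N_0^d:|a|\le q-1\},\qquad\mathcal B=\{b\in\mathbb N_0^d:|b|\le\beta'q\}.$$
Consider the finite linear programme
$$\min\sum_{b\in\mathcal B}|c_b|\quad\text{subject to}\quad\sum_{b\in\mathcal B,\ b\ge a}c_b=1\ \text{ for all }a\in\mathcal A.$$
It is feasible, because $\mathcal A\subset\mathcal B$ and the system restricted to $b\in\mathcal A$ is triangular with unit diagonal.

If $u\in[0,\infty)^d$ has $|u|\le q-d$, then $\lceil u\rceil\in\mathcal A$, and $u\le b$ is equivalent to $\lceil u\rceil\le b$. Every feasible point therefore yields a signed cover with corners $b/(q-d)$ and height at most $\beta''$. The value of the programme is thus at least $\Lambda_d(\beta'')$. By linear programming duality, there are weights $(w_a)_{a\in\mathcal A}$ with
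$$\sum_{a\in\mathcal A}w_a\ge\Lambda_d(\beta''),\qquad\Big|\sum_{a\in\mathcal A,\ a\le b}w_a\Big|\le1\quad\text{for all }b\in\mathcal B.\tag{S.2}$$
These weights do not depend on $R$.

Let $P$ be any set of at most $N$ nodes, and put $\theta=R^{-1/(2q)}$. Apply (S.1) with $v=\theta^{\beta'q}=R^{-\beta'/2}$. Since $Nv\log^{d-1}(1/v)\to0$, for large $R$, uniformly in $P$, there is $x\in\mathcal X$ such that
$$\pi(y-x)\ge\theta^{\beta'q}\qquad\text{for all }y\in P.\tag{S.3}$$

Set $\phi_0\equiv1$ and $\phi_j(u)=\phi(u/\theta^j)$ for $j\ge1$, and define
$$g(y):=\sum_{a\in\mathcal A}w_a\prod_{i=1}^d\phi_{a_i}(y_i-x_i).$$
Then $g(x)=\sum_aw_a\ge\Lambda_d(\beta'')$. For large $R$,
$$\|g\|_{\rm mix}\le C\theta^{-2(q-1)}\sum_a|w_a|=CR^{1-1/q}\sum_a|w_a|\le R.$$

It remains to bound $g$ at a node $y$. For each $i$, the sequence $j\mapsto\phi_j(y_i-x_i)$ starts at one, is non-increasing, and eventually vanishes. Let $B_1,\dots,B_d$ be independent non-negative integer variables with $\mathbb P(B_i\ge j)=\phi_j(y_i-x_i)$.

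Almost surely $|y_i-x_i|\le\theta^{B_i}$ for each $i$. By (S.3), $\theta^{|B|}\ge\theta^{\beta'q}$, so $B\in\mathcal B$. Hence (S.2) gives
$$|g(y)|=\Big|\mathbb E\sum_{a\in\mathcal A,\ a\le B}w_a\Big|\le1 .$$
Thus $A(P,R)\ge\Lambda_d(\beta'')$ for every such $P$. Let $\beta''\downarrow\beta$. $\square$

### S.1.4 An auxiliary lemma

When $\eta_n\to0$, a test function with explicit dependence on the budget is needed.

**Lemma S.1.** *For large $m$ and $4d\log_2m\le s\le m$, there is a smooth $g:\mathbb R^d\to[0,\infty)$ such that:*

*(a) $H:=g(0)=\|g\|_\infty\ge c(m/s)^{d-1}$, and $\|g\|_{\rm mix}\le4^m$;*

*(b) $g(u)=0$ if $\|u\|_\infty\ge2^{-m/(2d)}$;*

*(c) for every $P\subset\mathcal X$ with $\#P\le2^{m+s}$, the set of $x\in\mathcal X$ with $\max_{y\in P}g(y-x)>1$ has volume at most $C/m$.*

*Proof.* Let $m'=\lfloor m-d\log_2m\rfloor$, and let $\mathcal K$ be the set of integer vectors $k$ with $|k|=m'$ and $\min_ik_i\ge m/(2d)$. Its cardinality is of order $m^{d-1}$. Define
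$$g(u):=(3s)^{-(d-1)}\sum_{k\in\mathcal K}\prod_{i=1}^d\phi(2^{k_i}u_i).$$
The bound on $H$ and part (b) are immediate. Also, $\|g\|_{\rm mix}\le Cm^{d-1}4^{m'}\le4^m$ for large $m$.

Suppose $u\in[-1,1]^d$ and $\pi(u)\ge2^{-m-2s}$. Put $l_i=\lfloor\log_2(1/|u_i|)\rfloor$. A non-zero summand requires $k\le l$. In that case $l-k$ is a non-negative integer vector whose sum is the fixed number $|l|-m'$, and
$$|l|-m'\le2s+d\log_2m+1\le3s-1.$$
There are at most $(3s)^{d-1}$ such vectors, so $g(u)\le1$.

By (S.1), the volume in (c) is at most $C2^{m+s}2^{-m-2s}m^{d-1}\le C/m$. $\square$

### S.1.5 Proof of Theorem 3.1

Put $m=\log_2r_n^{1/4}$ and $s=4\eta_nm$. Then $N_n=2^{m+s}$ and $r_n^{1/2}=4^m$, and (3.1) implies $s\ge4d\log_2m$.

**Part (a):** For large $n$, $q\le m$ and $M\le2m$. The cover has height at most $1+s/(4m)$ and at most $(2m)^{d-1}$ corners. By Lemma 2.1(a), the number of nodes is eventually at most
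$$2^d(2m)^{d-1}m^d\,2^{m+s/2}\le m^{2d}\,2^{m+s/2}\le N_n .$$

The mass $\lambda_n$ is at most $(2m)^{d-1}$, and also at most $C(1+\eta_n^{-(d-1)})$. Apply Lemma 2.1(c) to $Z_n$ and Lemma 2.1(b) to $F$. This gives
$$r_n^{1/2}\|T_n\widehat F-\widehat F\|_\infty\le2\lambda_n\operatorname{osc}\big(Z_n,2r_n^{-1/(4d)}\big)+Cm^{-2}\|F\|_{\rm mix}=O_p(\lambda_n\delta_n)+o(1)=o_p(1).$$
Weak convergence follows by Slutsky's theorem.

The mesh of $I_\ell$ tends to zero, so $\|I_\ell\widehat\sigma-\sigma\|_\infty=o_p(1)$. By conditional asymptotic equicontinuity, both the grid maximum and the supremum of $|Z_n^*|/\widehat\sigma$ converge conditionally in law to $\|Z/\sigma\|_\infty$.

The supremum norm of a non-zero, centred, continuous Gaussian process has a continuous distribution function that is strictly increasing on $(0,\infty)$; see Davydov, Lifshits and Smorodina (1998, Theorem 11.1). Hence $\widehat t_n$ and $t_n$ converge in probability to the same quantile. The endpoints of the two bands therefore agree to $o_p(r_n^{-1/2})$, and Slutsky's theorem gives limiting coverage $1-\alpha$.

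**Part (b):** The proof draws a model at random and then fixes one realisation.

*Step 1: stages.* Along some subsequence, $\delta_n\eta_n^{-(d-1)}$ is bounded away from zero. Along it $\eta_n\to0$, so Lemma S.1 applies and gives $\delta_nH\ge c_0$ for some $c_0>0$.

Let $D\ge1$ be a constant, to be chosen in Step 4. Thin the subsequence to $n_1<n_2<\cdots$, and index its quantities by $j$, so that
$$m_{j+1}\ge2m_j,\qquad D\delta_j\le2^{-j}.\tag{S.4}$$

*Step 2: the model.* Draw independently $U_j$ uniform on $[0,1]$ and $x_j$ uniform on $\mathcal X$. Set
$$F:=\sum_jD\delta_jr_{n_j}^{-1/2}U_j\,g_j(\cdot-x_j).\tag{S.5}$$
By Lemma S.1(a) and (S.4), the series converges in the mixed norm and $\|F\|_{\rm mix}\le1$.

Let $\xi$ be a standard normal variable, viewed as a constant function. Put $Z_n=\xi$ off the subsequence, and
$$Z_{n_j}:=\xi-D\delta_jU_j\min\{g_j(\cdot-x_j),1\}.$$
Take $\widehat F=F+r_n^{-1/2}Z_n$ and $\widehat\sigma=1$, and use independent copies of $\xi$ as bootstrap draws.

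For every realisation of $(U_j,x_j)_{j\ge1}$, Conditions 2.1, 3.1 and 3.2 hold. With probability tending to one, the benchmark has width at most $C_1r_n^{-1/2}$, where $C_1$ does not depend on $D$.

*Step 3: the nodes do not reveal $U_j$.* Let $F_{-j}$ be (S.5) without its $j$th term. At $n=n_j$,
$$\widehat F=F_{-j}+r_n^{-1/2}\big\{\xi+D\delta_jU_j\,(g_j(\cdot-x_j)-1)^+\big\}.$$
Condition on the other stages, on $\xi$, on the bootstrap draws and on the procedure's own randomisation. Run the procedure on the input $F_{-j}+r_n^{-1/2}\xi$.

The nodes of this run do not depend on $(U_j,x_j)$. By Lemma S.1(c), with probability at least $1-C/m_j$ they all satisfy $g_j(y-x_j)\le1$. On that event, induction over the queries shows that the actual run is identical. This proves:

$(\ast)$ Given the other stages, the joint law of $(\mathcal C_{n_j},U_j)$ is uniformly within $o(1)$, in total variation, of a law under which the two are independent and $U_j$ is uniform.

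*Step 4: conclusion.* Let $\mathcal L$ be the lower endpoint of $\mathcal C_{n_j}$. If the band covers $F$ and has width at most $KC_1r_{n_j}^{-1/2}$, then
$$\Big|\,r_{n_j}^{1/2}\|\mathcal L-F_{-j}\|_\infty-D\delta_jH_jU_j\Big|\le KC_1 .$$
By $(\ast)$, the probability of this event, averaged over models, is at most $2KC_1/(Dc_0)+o(1)$.

Choose $D$ so that $2KC_1/(Dc_0)<\epsilon$. By Fatou's lemma, for some realisation of $(U_j,x_j)_{j\ge1}$ the lower limit of the probability is at most $\epsilon$. That realisation is the required model. $\square$

### S.1.6 Proof of Theorem 3.2

Under Condition 3.1, $\operatorname{osc}(Z_n,1/\log r_n)=o_p(1)$. Each model therefore satisfies Condition 3.2 for some $\delta_n\to0$. If $\liminf\eta_n>0$, then (3.1) holds and Theorem 3.1(a) applies. The algorithm itself does not depend on $\delta_n$.

Suppose instead that $\liminf\eta_n\le0$. Enlarge the budget where necessary to satisfy (3.1). This only enlarges the set of procedures, and it leaves a subsequence along which $\eta_n\to0$. Set $\delta_n=\eta_n^{d-1}$ on that subsequence and $\delta_n=1/n$ elsewhere, and apply Theorem 3.1(b). $\square$

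### S.1.7 Proof of Theorem 3.3

Put $\delta_n=(\log n)^{1/2-\gamma}$.

**Part (a): sufficiency.** Let $\rho(x,y)$ be the sub-Gaussian norm of $\psi_x-\psi_y$. The normalised sum is sub-Gaussian with respect to a fixed multiple of $\rho$, uniformly in $n$. The $\rho$-entropy of $\mathcal X$ at radius $u$ is $O(u^{-1/\gamma})$.

Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8) bounds the expected supremum of the increments over $\rho(x,y)\le\varepsilon$ by a multiple of
$$\int_0^\varepsilon u^{-1/(2\gamma)}\,du=O\big(\varepsilon^{1-1/(2\gamma)}\big).$$
Points within distance $n^{-\kappa}$ have $\rho=O((\log n)^{-\gamma})$. Condition 3.2 therefore holds with this $\delta_n$, and Theorem 3.1(a) applies.

**Part (b): necessity.** Choose stages as in Step 1 of Section S.1.5, and let $P_j$ be the node set at $n_j$. By Lemma S.1(c), the points $x$ with $\max_{y\in P_j}g_j(y-x)\le1$ form a set of volume at least $1/2$.

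Take a maximal subset $\{x_{j1},\dots,x_{jJ_j}\}$ of this set with mutual distances at least $2^{1-m_j/(2d)}$. Comparing volumes shows that $J_j$ is of order $2^{m_j/2}$. By Lemma S.1(b), at most one of the functions $g_{ji}:=g_j(\cdot-x_{ji})$, $i\le J_j$, is non-zero at any point.

Put $\vartheta_j=\frac12\sqrt{\log J_j}$ and $a_j=D\delta_j/\vartheta_j\le CDm_j^{-\gamma}$. With independent standard normal variables $\xi$ and $\xi_{ji}$, define
$$Z:=\xi+\sum_ja_j\sum_{i=1}^{J_j}\xi_{ji}\min\{g_{ji},1\}.$$
Stage $j$ has expected supremum at most $a_j\mathbb E\max_i|\xi_{ji}|\le CD\delta_j\le C2^{-j}$. Thus $Z$ has continuous paths, $\sigma\ge1$, and $\mathbb E\|Z\|_\infty\le C$. The benchmark width is again at most $C_1n^{-1/2}$ with probability tending to one, with $C_1$ independent of $D$.

To check the modulus, let $l=\log_2(e/\|x-y\|_\infty)$. Stage $j$ contributes at most $Ca_j\min\{1,4^{m_j}2^{-l}\}$ to the standard deviation of $Z(x)-Z(y)$. By (S.4), the stages with $m_j\ge l/4$ contribute at most $CDl^{-\gamma}$ in total. The remaining stages contribute at most $C2^{-l/2}$. Since the increments are Gaussian, the sub-Gaussian bound required by $\mathcal M_\gamma$ holds.

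Define $F$ by (S.5), now with $x_j=x_{j,i_j}$ and $i_j$ uniform on $\{1,\dots,J_j\}$. Let $\widehat F$ be the mean of $n$ independent copies of $F+Z$, so that $Z_n$ has exactly the law of $Z$. Take $\widehat\sigma=\sigma$ and use independent copies of $Z$ as bootstrap draws. Every resulting model belongs to $\mathcal M_\gamma$.

On $P_j$, one has $g_{ji}=\min\{g_{ji},1\}$. Given the other stages, the node values at $n_j$ therefore depend on stage $j$ only through the vector
$$\big(\xi_{ji}+\vartheta_jU_j\mathbb 1\{i=i_j\}\big)_{i\le J_j}.$$
Given $U_j=u$, and after averaging over $i_j$, its $\chi^2$-divergence from the standard normal law on $\mathbb R^{J_j}$ is
$$\frac{e^{\vartheta_j^2u^2}-1}{J_j}\le J_j^{-3/4}\longrightarrow0 .$$
This proves $(\ast)$, and Step 4 of Section S.1.5 completes the argument. $\square$
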